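# Learning from an Arbitrary Population of Consistent Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a target can be recovered from many independently trained hypotheses when the only guarantee on the training algorithm is consistency. For perceptrons in $n$ dimensions, each trained on $\alpha n$ spherically symmetric examples, the minimax error of a growing but subexponential population tends to
$$\frac1\pi\arccos\sqrt{\frac\pi\alpha\cot\frac\pi\alpha}$$
for $\alpha>2$, and to $1/2$ otherwise. For $\alpha>2$, averaging the weight vectors attains this error. We also show that for every $n\ge3$ and every sample size $m$, a consistent algorithm can have exactly the same output distribution under two targets at distance $\Omega(\min\{1,n/m\})$. Even an infinite population is then only a constant factor better than one of its members.

**Keywords:** population learning, perceptrons, learning curves, separation functions, model averaging

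## 1. Introduction

This paper concerns the limits of combining independent runs of a learning algorithm. In the population learning model of Kearns and Seung (1995), each of many agents fits a hypothesis to its own $m$ random examples, and a central learner sees only the hypotheses. Kearns and Seung showed that a polynomial population of Gibbs agents determines a perceptron to any accuracy, even with $m=1$. For initial intervals they found something stronger: once $m=2$, *every* consistent agent algorithm permits arbitrarily small error. We ask what consistency alone is worth in higher dimensions. How small an error can a large population guarantee, whatever consistent algorithm its members use?

Two bodies of earlier work bear on this question. The first concerns combining hypotheses. Nakamura, Takeuchi and Abe (1998) gave population learners for suitably chosen agents. Averages of particular estimators have been analyzed in detail (Zhang, Duchi, & Wainwright, 2013; Rosenblatt & Nadler, 2016; Loureiro et al., 2022). For arbitrary consistent learners, a vote of three attains the optimal distribution-free order of error (Aden-Ali et al., 2024; Rawal & Zhivotovskiy, 2026). In our setting one consistent perceptron already has error $O(n/m)$ (Balcan & Long, 2013). These results leave open whether a learner that knows the agent algorithm could undo its bias and drive the error to zero, as it can for intervals.

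The second concerns the geometry of the perceptron. The replica method has been applied to noisy labels (Györgyi & Tishby, 1990) and to the worst single consistent hypothesis (Engel & Van den Broeck, 1993). Candès and Sur (2020) located the threshold at which noisy data cease to be linearly separable, extending Cover (1965), and Tang and Ye (2020) treated more general noise. That threshold is our main tool. We show that it determines the exact minimax error of population learning, although our labels contain no noise.

### 1.1. Overview of Results

Section 2 defines the minimax error. Section 3 shows that in the plane, three examples force any consistent agent to reveal its target.

Section 4 proves the main result, the exact learning curve in high dimension. The upper bound uses plain averaging, which needs no knowledge of the agent algorithm. The lower bound holds for all learners, including those designed for that algorithm. A population whose size is independent of $n$ comes within any fixed tolerance of the curve, while beating the curve requires exponentially many agents. Along the way we find that the worst-case separation function jumps from nearly 0 to nearly 1.

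Section 5 gives two further lower bounds. A standard Occam algorithm attains the curve to leading order in $1/\alpha$ on a *random* target. Also, in every dimension $n\geq3$ a consistent agent can make the separation function exactly zero for small $\epsilon$, however large $m$ is. Section 6 lists open problems, and the appendix contains the Gaussian estimates.

## 2. The Minimax Population Learning Model

The class $\mathcal F$ consists of the functions $\mathrm{sgn}(f\cdot x)$, which we identify with unit vectors $f\in\mathbb R^n$. The distribution $D$ is spherically symmetric with no atom at the origin, so $D[f\Delta g]$ is the angle between $f$ and $g$ divided by $\pi$. The lengths of the inputs are independent of their directions and labels, and a randomized agent can resample them. We therefore take $D$ to be standard Gaussian.

A sample of $m$ independent examples $(x_i,y_i)$, with $y_i=\mathrm{sgn}(f\cdot x_i)$, determines the convex cone
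$$K=\{h\in\mathbb R^n: y_i\,h\cdot x_i\ge0\text{ for all }i\}.$$
We say that $h$ *fits* the sample if all these inequalities are strict. A *consistent agent algorithm* $A$ is a possibly randomized rule that returns a unit vector in $K$. The agents we construct return vectors that fit, so the treatment of ties is immaterial. We write $q_f$ for the distribution of the output under target $f$. With $V$ denoting variation distance, the *separation function* of Kearns and Seung is
$$\sigma_V(\epsilon,m)=\inf\{V(q_f,q_g):D[f\Delta g]\ge\epsilon\}.$$

A population learner $P$ receives $\ell$ independent draws from $q_f$ and outputs a classifier $\hat f$. We study
$$\mathcal E(n,m,\ell)=\sup_A\ \inf_P\ \sup_f\ \mathbf E\,D[f\Delta\hat f].$$
Note that $P$ is chosen after $A$. Our lower bounds allow $\hat f$ to be any classifier, and our upper bounds use perceptrons.

For any $f,g$ and $P$, the expected errors under $f$ and under $g$ have average at least
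$$\tfrac12\,D[f\Delta g]\,\bigl(1-\ell\,V(q_f,q_g)\bigr).\tag{1}$$
Indeed, the two populations can be coupled to coincide with probability at least $1-\ell V(q_f,q_g)$, and on that event the triangle inequality applies. If $q_f=q_g$, the bound $\frac12D[f\Delta g]$ holds even for $\ell=\infty$.

## 3. An Illustrative Example: Perceptrons in the Plane

Two targets at angle $2\varphi$ can be written
$$f=e\cos\varphi+u\sin\varphi,\qquad g=e\cos\varphi-u\sin\varphi,\tag{2}$$
with $e,u$ orthonormal. We call the hyperplane $u^\perp$ their *bisector*. An agent can avoid choosing between $f$ and $g$ by answering in the bisector, provided its sample allows this. The following lemma, valid in every dimension, makes the idea precise.

**LEMMA 1** *(a) Let $f$ and $g$ have the same projection on a subspace $L$. Suppose that whenever some vector in $L$ fits the sample, the agent's output depends only on the labels and the projections of the inputs on $L$. Then*
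$$V(q_f,q_g)\le\mathbf{Pr}[\text{no vector in }L\text{ fits}].$$
*(b) Let $u\cdot f>0$. Almost surely, if $K\cap u^\perp=\{0\}$ then $u\cdot h>0$ for every nonzero $h\in K$.*

**Proof:** (a) The reflection exchanging $f$ and $g$ preserves $D$ and fixes $L$ pointwise. It therefore couples samples of $f$ and $g$ so that their labels and projected inputs coincide.

(b) If $h\in K$ and $u\cdot h<0$, a positive combination of $h$ and $f$ lies in $K\cap u^\perp$ and so is zero. This gives $-f\in K$, which has probability zero. □

Part (a) applies to the agent $A_L$ that returns the unit vector of maximum margin in $L$ if some vector in $L$ fits, and the unit vector of maximum margin in $\mathbb R^n$ otherwise.

**THEOREM 1** *For $n=2$, every consistent agent algorithm satisfies $\sigma_V(\epsilon,3)\ge\epsilon^2/2$.*

**Proof:** Let $D[f\Delta g]=\epsilon$ and $B=\{h:u\cdot h>0\}$. Samples with no input in $f\Delta g$ contribute equally to $q_f[B]$ and $q_g[B]$. The remaining samples have probability $p_1=1-(1-\epsilon)^3$. They include those on which $e$ errs on some but not all examples, which have probability $p_0=3(\epsilon/2)(1-\epsilon/2)$.

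On the latter samples neither $e$ nor $-e$ lies in $K$, so Lemma 1(b) puts the output on the target's side of the bisector. Hence
$$q_f[B]-q_g[B]\ge p_0-(p_1-p_0)=\tfrac32\epsilon^2-\epsilon^3\ge\tfrac12\epsilon^2.\qquad\square$$

### 3.1. Remarks on the Example

This adapts Kearns and Seung's argument for initial intervals. It works because the bisector contains only two hypotheses, so a single example misclassified by $e$ nearly settles the matter. In higher dimensions the agent can accommodate such an example by moving within the bisector. We must find out how many examples it can accommodate.

## 4. Development of the Learning Curve

Define
$$\epsilon^*(\alpha)=\begin{cases}\dfrac12,&0<\alpha\le2,\\[2mm]\dfrac1\pi\arccos\sqrt{\dfrac\pi\alpha\cot\dfrac\pi\alpha},&\alpha>2.\end{cases}$$

**THEOREM 2** *Let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$, $\ell\to\infty$ and $\log\ell=o(n)$. Then*
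$$\mathcal E(n,m,\ell)\to\epsilon^*(\alpha).$$

The proof occupies this section, throughout which $m/n\to\alpha$.

### 4.1. When a Subspace Contains a Consistent Hypothesis

For $0<\varphi\le\pi/2$, define $\kappa(\varphi)\in(0,1/2]$ by
$$\pi\kappa\cot(\pi\kappa)=\cos^2\varphi.\tag{3}$$
The function $\kappa$ is continuous and strictly increasing, and $\kappa(\pi\epsilon^*(\alpha))=\min\{1/2,1/\alpha\}$. The angle between $f$ and a subspace is the arccosine of the length of the projection of $f$ on it.

**LEMMA 2** *Consider a sequence of targets $f$ and subspaces $L$ such that $m\to\infty$, $\dim L/m\to\nu>0$, and the angle between $f$ and $L$ tends to $\varphi\in(0,\pi/2]$.*

*(a) If $\nu>\kappa(\varphi)$, some vector in $L$ fits the sample with probability $1-e^{-\Omega(m)}$.*

*(b) If $\nu<\kappa(\varphi)$, then $K\cap L=\{0\}$ with probability $1-e^{-\Omega(m)}$.*

Seen from $L$, the rest of the target acts as Gaussian noise. Thus Lemma 2 is a form of the separability transition of Candès and Sur (2020) and Tang and Ye (2020), and we claim no novelty for the location of the threshold. Since we need exponential bounds and the explicit form (3), the appendix gives a proof along their lines.

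### 4.2. The Separation Function

**THEOREM 3** *Fix $\epsilon\in(0,1]$. If $\epsilon<2\epsilon^*(\alpha)$, some consistent agent algorithm has $\sigma_V(\epsilon,m)\le e^{-\Omega(n)}$. If $\epsilon>2\epsilon^*(\alpha)$, every consistent agent algorithm has $\sigma_V(\epsilon,m)\ge1-e^{-\Omega(n)}$.*

**Proof:** The bisector $L$ of two targets at distance $\epsilon$ has dimension $n-1$ and makes angle $\varphi=\pi\epsilon/2$ with each. If $\epsilon<2\epsilon^*(\alpha)$ then $\kappa(\varphi)<1/\alpha$, and Lemmas 1(a) and 2(a) apply to $A_L$.

Now let $\epsilon>2\epsilon^*(\alpha)$. Then $\kappa>1/\alpha$ throughout $[\pi\epsilon/2,\pi/2]$. Lemma 2(b) holds uniformly over these angles, since a sequence of counterexamples would have a subsequence with convergent angles. By Lemma 1(b), for any $f,g$ at distance at least $\epsilon$, the output lies on the target's side of their bisector with probability $1-e^{-\Omega(n)}$. □

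So in the worst case, distinguishing two targets takes either one hypothesis or exponentially many.

### 4.3. An Upper Bound by Averaging

An individual hypothesis may have error greater than $\epsilon^*(\alpha)$, because its agent can choose a direction of error after seeing its sample. The next proof shows that many independent samples have no such direction in common.

**THEOREM 4** *Let $\alpha>2$ and $\eta>0$. There are $\ell_0,c>0$ such that the following holds for all large $n$, all $\ell\ge\ell_0$ and all $f$. Let $K_1,\dots,K_\ell$ be the cones of independent samples. With probability at least $1-e^{-cn\ell}$, for every choice of unit vectors $h_i\in K_i$, the perceptron with weight vector $H=\sum_ih_i$ has error at most $\epsilon^*(\alpha)+\eta$.*

**Proof:** Choose $\varphi$ with $\pi\epsilon^*(\alpha)<\varphi<\min\{\pi/2,\ \pi(\epsilon^*(\alpha)+\eta)\}$. For a unit vector $v\perp f$, let $E_v$ be the event that some $h\in K$ has
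$$h\cdot v>(h\cdot f)\tan\varphi.$$
The hyperplane with normal $f\sin\varphi-v\cos\varphi$ makes angle $\varphi$ with $f$. By Lemmas 1(b) and 2(b), $\mathbf{Pr}[E_v]\le e^{-c_1n}$ for some $c_1>0$ and all large $n$. By symmetry, this probability does not depend on $f$ or $v$.

We next bound $h\cdot f$ away from zero. For fixed $t\in(0,1)$, a cap $\{v:v\cdot v_0>t\}$ of the unit sphere of $f^\perp$ has normalized measure $(1-t^2)^{n/2+o(n)}$. Choose $a\in(0,1/2)$ so small that for $t=2a\tan\varphi$ this measure is at least $e^{-c_1n/2}$ for large $n$. Let $E$ be the event that $K$ contains a unit vector with $h\cdot f<a$.

Since $K$ is convex, contains $f$, and almost surely omits $-f$, on $E$ it contains a vector $af+\sqrt{1-a^2}\,v_0$ with $v_0\perp f$ a unit vector. Then $E_v$ holds for every $v$ in the cap around $v_0$. Averaging over $v$ gives $\mathbf{Pr}[E]\,e^{-c_1n/2}\le e^{-c_1n}$, so $\mathbf{Pr}[E]\le e^{-c_1n/2}$.

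Fix a small $\delta>0$ and a $\delta$-net $\mathcal N$ of the unit sphere of $f^\perp$, with $|\mathcal N|\le(3/\delta)^n$. The probability that for some $v\in\mathcal N$ at least $\delta\ell$ samples satisfy $E\cup E_v$ is at most
$$(3/\delta)^n\,2^\ell\,(2e^{-c_1n/2})^{\delta\ell}\le e^{-c_1\delta n\ell/4},$$
once $n$ and $\ell$ exceed constants. Outside this event, every choice of the $h_i$ satisfies
$$H\cdot f\ge\ell\bigl((1-\delta)a-\delta\bigr),\qquad H\cdot v\le(H\cdot f)\tan\varphi+\frac{\delta\ell}{\cos\varphi}\quad(v\in\mathcal N).$$
The component $H_\perp$ orthogonal to $f$ obeys $(1-\delta)|H_\perp|\le\max_{v\in\mathcal N}H\cdot v$. Therefore
$$\frac{|H_\perp|}{H\cdot f}\le\frac1{1-\delta}\left(\tan\varphi+\frac{\delta}{((1-\delta)a-\delta)\cos\varphi}\right).$$
The right side tends to $\tan\varphi$ as $\delta\to0$, so a sufficiently small $\delta$ proves the theorem. □

Because the theorem covers every choice of the $h_i$, the agents may use different algorithms, know the target, and collude.

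### 4.4. The Matching Lower Bound

**Proof of Theorem 2:** For any $\epsilon<2\epsilon^*(\alpha)$, the agent and pair of targets in the proof of Theorem 3 give, by (1),
$$\mathcal E(n,m,\ell)\ge\frac\epsilon2\left(1-\ell e^{-\Omega(n)}\right)\to\frac\epsilon2.$$
Hence $\liminf\mathcal E\ge\epsilon^*(\alpha)$. For $\alpha>2$, Theorem 4 gives $\limsup\mathcal E\le\epsilon^*(\alpha)$. For $\alpha\le2$, a uniformly random perceptron has expected error $1/2$. □

## 5. Further Limits on Population Learning

The lower bound just given uses an agent built for one pair of targets, and it says nothing about populations larger than exponential. We address these two points in turn.

### 5.1. An Occam Agent with a Random Target

The *Occam agent* finds the least $k$ for which a vector supported on the first $k$ coordinates fits its sample, and returns the unit vector of maximum margin among these. It is deterministic and has no parameters.

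**THEOREM 5** *Let $m/n\to\alpha\in(0,\infty)$ and $\log\ell=o(n)$, and let $f$ be uniformly random. Given $\ell$ Occam agents, every population learner has expected error at least*
$$\frac1\pi\arccos\sqrt{\frac\alpha\pi\arctan\frac\pi\alpha}\;-\;o(1).$$

**Proof:** Fix $\beta$ with $(\alpha/\pi)\arctan(\pi/\alpha)<\beta<1$, and let $\varphi=\arccos\sqrt\beta$. We claim that $\beta/\alpha>\kappa(\varphi)$. This is clear if $\beta/\alpha\ge1/2$. Otherwise $\tan(\pi\beta/\alpha)>\pi/\alpha$, so $(\pi\beta/\alpha)\cot(\pi\beta/\alpha)<\beta$, and the claim follows from (3).

Let $L$ be the span of the first $\lceil\beta n\rceil$ coordinates, and obtain $g$ from $f$ by negating the other coordinates. Then $g$ is also uniform. With probability $1-o(1)$, the common projection of $f$ and $g$ on $L$ has squared length within $n^{-1/4}$ of $\beta$. Uniformly over such pairs, $D[f\Delta g]\to2\varphi/\pi$, and Lemmas 1(a) and 2(a) give $V(q_f,q_g)\le e^{-\Omega(n)}$. Averaging (1) over $f$ bounds the error below by $\varphi/\pi-o(1)$. Now let $\beta$ decrease to its lower limit. □

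As $\alpha\to\infty$, this bound and $\epsilon^*(\alpha)$ both equal
$$\frac1{\sqrt3\,\alpha}+O(\alpha^{-3})\approx\frac{0.577}\alpha.$$
By comparison, Bayes optimal learning from $\alpha n$ examples has error about $0.44/\alpha$ (Opper & Haussler, 1991; Barbier et al., 2019). For large $\alpha$, the hypotheses of a subexponential population of Occam agents are thus worth less than the raw sample of any one of them.

### 5.2. Infinite Populations

The agent $A_L$ leaves the bisector on rare samples, and an infinite population may expose this. We repair the defect by having the agent also leave the bisector on some samples where it need not, moving toward the *wrong* target.

**THEOREM 6** *There is an absolute constant $c>0$ such that for all $n\ge3$, all $m\ge1$, and all $f,g$ with $0<D[f\Delta g]\le c\min\{1,n/m\}$, some consistent agent algorithm has $q_f=q_g$.*

Write $f,g$ as in (2), with $\epsilon=D[f\Delta g]=2\varphi/\pi$, and let $R$ be the reflection exchanging them. Parametrize the arc from $f$ to $g$ by
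$$h_t=e\cos((1-2t)\varphi)+u\sin((1-2t)\varphi),\qquad0\le t\le1,$$
so that $h_{1/2}=e$ and $Rh_t=h_{1-t}$.

Consider a sample of $f$. If $x_i\in f\Delta g$, let $\tau_i$ be the value of $t$ with $h_t\cdot x_i=0$. Otherwise let $\tau_i=1$. Each $\tau_i$ has density $\epsilon$ on $(0,1)$. Call the sample *bad* if no vector in the bisector fits it. The appendix proves the following estimate.

**LEMMA 3** *If $c$ is a sufficiently small absolute constant, then under the conditions of Theorem 6,*
$$\mathbf{Pr}[\text{bad}\mid\tau_1=t]\le\tfrac14(1-\epsilon)^m\qquad(0<t\le1/2).$$

**Proof of Theorem 6:** Let $\rho=\min_i\tau_i$. The vector $h_t$ fits whenever $t<\rho$, so bad samples have $\rho\le1/2$. On $(0,1)$, the variable $\rho$ has density
$$p(t)=m\epsilon(1-\epsilon t)^{m-1}\ge m\epsilon(1-\epsilon)^m.$$
For measurable $I\subseteq(0,1/2]$, we have $\mathbf{Pr}[\text{bad},\,\rho\in I]\le m\,\mathbf{Pr}[\text{bad},\,\tau_1\in I]$. By Lemma 3, the measure on the left has a density $s$ satisfying
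$$s(t)\le\tfrac14m\epsilon(1-\epsilon)^m.$$

On a sample that $f$ fits and $g$ does not, the agent computes $\rho$ and acts as follows.

1. If the sample is bad, it returns $h_{\rho/2}$.
2. If $\rho>7/8$, then with probability $4s(4(1-\rho))/p(\rho)$ it returns $h_{2\rho-1}$.
3. In all remaining cases it returns the unit vector of maximum margin in the bisector.

The probability in rule 2 is at most 1 by the two density bounds. All these outputs fit the sample, since $\rho/2<\rho$ and $2\rho-1<\rho$.

If $g$ fits and $f$ does not, the agent reflects the inputs by $R$, applies the rules, and reflects the output. If both fit, it returns $e$, which is a positive combination of them. If neither fits, it returns the unit vector of maximum margin. The agent is consistent, and $q_g$ is the image of $q_f$ under $R$.

It remains to see that $q_f$ is invariant under $R$. Rule 1 produces $h_t$, for $0<t\le1/4$, with density $2s(2t)$. Rule 2 produces $h_{1-t}$ with $t=2(1-\rho)$. Its density in $\rho$ is $4s(4(1-\rho))$, so its density in $t$ is also $2s(2t)$. These two parts of $q_f$ are mirror images, and the rest lies in the bisector, which $R$ fixes pointwise. Hence $q_f=q_g$. □

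**COROLLARY 1** *Uniformly over $n\ge3$, $m\ge1$ and $1\le\ell\le\infty$,*
$$\mathcal E(n,m,\ell)=\Theta(\min\{1,n/m\}).$$

**Proof:** The lower bound follows from Theorem 6 and (1). For the upper bound, return the first hypothesis. Balcan and Long (2013) show that for $n\ge4$ and $\epsilon<1/4$, any perceptron consistent with $C(n+\log(1/\delta))/\epsilon$ examples has error at most $\epsilon$ with probability $1-\delta$, where $C$ is absolute. Integrating this tail gives expected error $O(n/m)$. The case $n=3$ follows by adding an irrelevant coordinate. □

Kearns and Seung (1995, Section 4.2) hoped for a bound such as $\sigma_V(\epsilon,m)\ge\epsilon^2$, valid once $m$ exceeds a quantity depending only on $\mathcal F$ and $D$. For general consistent agents, Theorem 6 rules out every positive bound of this kind, already for perceptrons in $\mathbb R^3$. Since an agent sees its sample size, one algorithm serves as a counterexample for all $m$. Theorem 1 shows that the dimension cannot be lowered. Our construction does not address the Gibbs algorithm.

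## 6. Future Research

Three questions remain open.

- **Exponential Populations.** For infinite populations we determine the error only up to a constant factor. Does $\epsilon^*(\alpha)$ remain the limit, or do rare samples lead to a second, lower curve?

- **Random Targets.** Theorems 2 and 5 confine the error for a random target and a worst-case agent between two curves that differ by $O(\alpha^{-3})$. We do not know its exact value.

- **Other Classes.** Initial intervals and planar perceptrons are identifiable from every consistent population at a fixed sample size. Which pairs $(\mathcal F,D)$ share this property?

## Technical Appendix

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$. For a closed convex cone $C$, put
$$d(C)=\mathbf E\Bigl(\sup_{\lambda\in C,\,|\lambda|\le1}\lambda\cdot\xi\Bigr)^2=m-\mathbf E\,\mathrm{dist}^2(\xi,C).$$
We use the escape theorem of Gordon (1988) in the following form; see Chandrasekaran et al. (2012, Section 3).

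**LEMMA 4** *(Gordon) Let $M$ be the kernel of a $j\times m$ standard Gaussian matrix. If $d(C)\le j-1$, then*
$$\mathbf{Pr}[M\cap C\ne\{0\}]\le\exp\left(-\tfrac12\bigl(\sqrt{j-1}-\sqrt{d(C)}\bigr)^2\right).$$

**Coordinates.** Let $L$ have dimension $k$, and let the projection of $f$ on $L$ be $e\cos\varphi$, with $e\in L$ a unit vector. Put $b_i=y_i\,e\cdot x_i$. The $b_i$ are independent copies of
$$B=|G|\cos\varphi+G'\sin\varphi.$$
Here and below $G,G',Z$ are independent standard Gaussians.

Let the rows of $W$ be the components of the $y_ix_i$ in $L\cap e^\perp$. This subspace is orthogonal to both $e$ and $f$, so $W$ is an $m\times(k-1)$ standard Gaussian matrix independent of $b$. A vector $se+w$, with $w\in L\cap e^\perp$, has margins $sb+Ww$.

If no vector in $L$ fits, then $b+\mathrm{range}(W)$ misses the open positive orthant. A separating hyperplane gives a nonzero vector in $\ker W^{T}\cap C_b$, where
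$$C_b=\{\lambda\ge0:\lambda\cdot b\le0\}.$$
For $t\ge0$ and $\lambda\in C_b$ with $|\lambda|\le1$, we have $\lambda\cdot\xi\le\lambda\cdot(\xi-tb)\le|(\xi-tb)_+|$. Thus
$$d(C_b)\le\sum_{i=1}^m\psi(tb_i),\qquad\text{where }\psi(x)=\mathbf E(Z-x)_+^2\le1+x^2.\tag{4}$$

**LEMMA 5** *The convex function $\Psi(t)=\mathbf E(Z-tB)_+^2$ has a unique minimizer $t_0$ on $\mathbb R$. Moreover $t_0\ge0$ and $\Psi(t_0)=\kappa(\varphi)$.*

**Proof:** For $\varphi=\pi/2$ we have $\Psi(t)=(1+t^2)/2$. Otherwise, parametrize $t\in\mathbb R$ by $\theta\in(\varphi,\pi-\varphi)$ through $\cos\theta=t\cos\varphi/\sqrt{1+t^2}$. Then $Z-tB$ is distributed as $\sqrt{1+t^2}\,(Z\sin\theta-|G|\cos\theta)$. Polar coordinates for $(Z,|G|)$ give
$$\Psi(t)=\frac{2(1+t^2)}\pi\int_0^\theta\sin^2\omega\,d\omega=\frac{\theta-\sin\theta\cos\theta}{\pi\,(1-\cos^2\theta/\cos^2\varphi)}.$$
Let $\gamma=\pi\kappa(\varphi)$, so that $\gamma/\cos^2\varphi=\tan\gamma$. Then $\pi\Psi(t)-\gamma$ has the sign of
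$$J(\theta)=\theta-\gamma-\sin\theta\cos\theta+\tan\gamma\cos^2\theta.$$
We have $J(\gamma)=0$ and $J'(\theta)=2\sin\theta\sin(\theta-\gamma)/\cos\gamma$, so $J>0$ elsewhere in $(0,\pi)$. Finally, $\cos^2\gamma<\gamma\cot\gamma=\cos^2\varphi$. Hence $\gamma\in(\varphi,\pi/2)$, which corresponds to a positive $t_0$. □

**Proof of Lemma 2:** Take $\Psi$ and $t_0$ at the limiting angle. For fixed $t$, the variables $\psi(tb_i)$ and $(\xi_i-tb_i)_+^2$ are uniformly subexponential, with means tending to $\Psi(t)$. By Bernstein's inequality, the average of either over $i$ is within any fixed tolerance of $\Psi(t)$ with probability $1-e^{-\Omega(m)}$.

(a) Choose $\delta>0$ with $\kappa(\varphi)+\delta<\nu$. By (4) with $t=t_0$, we have $d(C_b)\le(\kappa(\varphi)+\delta)m$ with probability $1-e^{-\Omega(m)}$. Conditionally on such $b$, apply Lemma 4 to $\ker W^T$, with $j=k-1$.

(b) With probability $1-e^{-\Omega(m)}$ the vector $b$ has entries of both signs, and $W$ is almost surely injective. On this event, a nonzero $se+w\in K\cap L$ must have $Ww\ne0$. Hence $\mathrm{range}(W)$ meets the cone $C'_b=\mathbb R^m_++\mathbb Rb$ nontrivially. By the symmetry of $\xi$,
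$$d(C'_b)=m-m\,\mathbf E_\xi\min_t\Psi_m(t),\qquad\text{where }\Psi_m(t)=\tfrac1m|(\xi-tb)_+|^2.$$

Choose $\delta>0$ with $\nu<\kappa(\varphi)-2\delta$, and then $\eta>0$ with $\Psi(t_0\pm\eta)<\kappa(\varphi)+\delta/2$. If $\Psi_m$ is close enough to $\Psi$ at the three points $t_0$ and $t_0\pm\eta$, then $\Psi_m(t_0)<\Psi_m(t_0\pm\eta)$. Convexity then confines its minimum to $[t_0-\eta,t_0+\eta]$ and gives
$$\min_t\Psi_m(t)\ge2\Psi_m(t_0)-\max_\pm\Psi_m(t_0\pm\eta)\ge\kappa(\varphi)-\delta.$$
This holds with probability $1-e^{-\Omega(m)}$ over $(b,\xi)$. By Markov's inequality, outside a set of $b$ of probability $e^{-\Omega(m)}$, it holds with conditional probability $1-e^{-\Omega(m)}$ over $\xi$. For those $b$, since $\Psi_m\ge0$,
$$d(C'_b)\le(1-\kappa(\varphi)+2\delta)m.$$
The subspace $\mathrm{range}(W)$ is distributed as the kernel of a Gaussian matrix with $j=m-k+1=(1-\nu+o(1))m$ rows. Lemma 4 completes the proof. □

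**Proof of Lemma 3:** Take $L=u^\perp$, so that $W$ has $N=n-2\ge1$ columns. We have $\epsilon\le c$ and $m\epsilon\le cn$.

Conditioning on $\tau_1=t$ fixes only the direction of the component of $y_1x_1$ in the plane of $e$ and $u$. Its length $r$ remains that of a standard Gaussian vector in the plane, independent of $W$ and of the other examples. Since $x_1\perp h_t$ and $h_t$ is within angle $\varphi$ of $e$, we have $b_1\ge-r\sin\varphi$. All probabilities below are conditional on $\tau_1=t$.

*Case $N<100$.* Fix a unit vector $v$ orthogonal to $e$ and $u$, and let
$$h=e+10\varphi\,\mathrm{sgn}(y_1v\cdot x_1)\,v\in L.$$
This vector fails on the first example with probability at most
$$\mathbf{Pr}[|Z|\le r/10]\le\sqrt{2/\pi}\;\mathbf E\,r/10=1/10.$$
It is independent of the other examples and within angle $11\varphi$ of $f$, so it fails on each of them with probability at most $11\epsilon/2$. If $c\le1/4040$, then $m\epsilon\le1/40$, and
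$$\mathbf{Pr}[\text{bad}]\le\tfrac1{10}+\tfrac{11}2m\epsilon\le\tfrac14(1-m\epsilon)\le\tfrac14(1-\epsilon)^m.$$

*Case $N\ge100$.* We use (4) with multiplier $1/\sin\varphi$. For $i\ge2$, the variable $b_i/\sin\varphi$ is distributed as $|G|\cot\varphi+G'$. Its density at $x$ is at most $\Phi(x)\tan\varphi$, where $\Phi$ is the standard Gaussian distribution function. Hence
$$\mathbf E\,e^{\psi(b_i/\sin\varphi)/4}\le1+C_0\tan\varphi,\qquad C_0=\int_{\mathbb R}\bigl(e^{\psi(x)/4}-1\bigr)\Phi(x)\,dx.$$
The integral is finite, because $\psi(x)\le1+x^2$ and $\Phi(x)\le e^{-x^2/2}$ for $x<0$, while $\psi(x)\le e^{-x^2/2}$ for $x>0$. For the first example, since $\psi$ is decreasing,
$$\mathbf E\,e^{\psi(b_1/\sin\varphi)/4}\le\mathbf E\,e^{(1+r^2)/4}=2e^{1/4}<3.$$
As $\tan\varphi\le2\epsilon$ for $\epsilon\le1/2$, Markov's inequality gives
$$\mathbf{Pr}[d(C_b)>N/4]\le3e^{2C_0m\epsilon-N/16}.$$
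When $d(C_b)\le N/4$, Lemma 4 with $j=N$ bounds the probability of a bad sample by $e^{-N/16}$. Using $(1-\epsilon)^{-m}\le e^{2m\epsilon}$ and $m\epsilon\le2cN$, we obtain
$$\frac{\mathbf{Pr}[\text{bad}]}{(1-\epsilon)^m}\le4e^{4(C_0+1)cN-N/16}\le4e^{-N/32}<\frac14,$$
provided $c\le1/(128(C_0+1))$. □
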